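# The Price of Capacity Constraints for Total Weighted Completion Time on Identical Parallel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask by what factor the minimum total weighted completion time of $n$ jobs on $m$ identical parallel machines can grow when no machine may process more than $q$ jobs, where $q\ge n/m$. We prove that the worst case ratio is exactly $(3+\sqrt3)/4\approx1.1830$ for two machines and exactly $(5+\sqrt5)/6\approx1.2060$ for three. For every $m\ge4$ it lies between $1.2$ and $2e/(2e-1)<1.2254$. The upper bounds come from a deterministic polynomial time algorithm that converts any schedule into one in which the numbers of jobs on the machines differ by at most one. We also show that, for every $m$, the worst case ratio at capacity $q$ converges as $q\to\infty$ to the $m$-machine Kawaguchi–Kyan bound for list scheduling.

**Key words.** Parallel machine scheduling, capacity constraints, total weighted completion time, worst case analysis, Kawaguchi–Kyan bound.

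## 1 Introduction

An instance of the problem $P//\sum w_jC_j$ consists of $m\ge2$ identical machines and $n$ jobs, where job $j$ has a processing time $p_j>0$ and a weight $w_j>0$. A schedule gives each job an uninterrupted interval $[C_j-p_j,C_j)\subset[0,\infty)$ on one machine, and the intervals on a machine must be disjoint. Its cost is $\sum_j w_jC_j$, and we write $Z^*$ for the minimum cost. The problem has a polynomial time approximation scheme [14]. Kawaguchi and Kyan [10] proved that list scheduling in order of nonincreasing $w_j/p_j$ has worst case ratio $(1+\sqrt2)/2$. Jäger and Skutella [9] showed that its exact ratio on $m$ machines is

$$\kappa_m=1+\max_{r\in\{1,\dots,m\}}\frac{\sqrt{r(2m-r)}-r}{2m}. \tag{1}$$

In the capacitated problem $P/q/\sum w_jC_j$, each machine may receive at most $q$ jobs, where $q\ge n/m$ is an integer. We write $Z_q^*$ for its minimum cost. Tsai [16] studied such constraints for the makespan. For total weighted completion time on two machines, Yang, Ye and Zhang [19] gave a $1.1626$-approximation algorithm based on semidefinite programming, and Woeginger [18] later gave a fully polynomial time approximation scheme. These algorithms are measured against $Z_q^*$, so they do not tell us how much the constraint itself costs. We therefore define the *price of capacity*

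$$\Pi(m,q)=\sup\frac{Z_q^*}{Z^*},\qquad \Pi(m)=\sup_q\Pi(m,q),$$

where the first supremum is over all instances with $m$ machines and at most $mq$ jobs.

Analogous ratios have been studied in fair division [4, 11]. For the makespan the corresponding factor is $2-1/m$; see, for example, [2]. We know of no earlier study of $\Pi(m)$. The standard comparison of a random assignment with the lower bound of Eastman, Even and Isaacs [6] gives $\Pi(m)\le\frac32-\frac1{2m}$, which is $1.25$ for two machines and tends to $1.5$.

We prove that

$$\kappa_m=\lim_{q\to\infty}\Pi(m,q)\le\Pi(m)\le c_m\le\frac{2e}{2e-1}<1.2254,$$

where $c_m$ is given by an explicit equation and equals $\kappa_m$ for $m=2,3$. This determines the price for two and three machines, and for every number of machines in the limit of large capacity. For $m\ge4$ we do not determine $\Pi(m)$ exactly; both of our bounds then lie in $[1.2,\,1.2254]$.

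The bound $c_m$ is constructive. Call a schedule *balanced* if every machine has $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$ jobs. Our algorithm turns any schedule into a balanced one that costs at most $c_m$ times as much.

The algorithm forms groups of jobs that run simultaneously in the given schedule, and keeps the members of each group on different machines. Grouping jobs so that they collide less often goes back to Bansal, Srinivasan and Svensson [3]. Li [12] and Im and Shadloo [8] formed groups according to positions in time. Our grouping rule is a deterministic form of Broder's min-wise hashing [5], and the groups are placed by the rounding method of Ageev and Sviridenko [1] and Gandhi et al. [7].

## 2 Preliminaries

In this section we decompose the cost over prefixes of the job list and prove the lower bound on the price.

Let $V=\{1,\dots,n\}$ be numbered so that the ratios $\rho_j=w_j/p_j$ are nonincreasing. As in [19], we give the pair $\{i,j\}$ the weight

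$$w_{ij}=\min\{w_ip_j,\,w_jp_i\}=p_ip_j\min\{\rho_i,\rho_j\},$$

and put $w^{TO}=\sum_{i<j}w_{ij}$. By Smith's rule [15], the best schedule for an assignment $\tau:V\to\{1,\dots,m\}$ has cost

$$Z(\tau)=\sum_jw_jp_j+\sum_{i<j,\ \tau(i)=\tau(j)}w_{ij}. \tag{2}$$

For $A\subset V$, let $P(A)=\sum_{j\in A}p_j$ and $Q(A)=\sum_{j\in A}p_j^2$. Let $L^\tau(A)\in R^m$ be the vector of machine loads that the jobs of $A$ produce under $\tau$. We compare $\tau$ with a *reference schedule*, whose completion times are denoted by $C_j$, through the functions

$$f^\tau(A)=\|L^\tau(A)\|^2+Q(A)\qquad\text{and}\qquad g(A)=2\sum_{j\in A}p_jC_j.$$

Here $\|\cdot\|$ is the Euclidean norm. Put $V_k=\{1,\dots,k\}$ and $\delta_k=\rho_k-\rho_{k+1}\ge0$, with $\rho_{n+1}=0$. Since $\rho_j=\sum_{k\ge j}\delta_k$, we have the well known identities (see [9, 13])

$$2Z(\tau)=\sum_k\delta_kf^\tau(V_k),\qquad 2\sum_jw_jC_j=\sum_k\delta_k\,g(V_k). \tag{3}$$

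Let $I_j=[C_j-p_j,C_j)$. The next lemma is essentially the bound of [6].

**Lemma 1** *Let $L_1,\dots,L_m$ be the loads of $A$ in the reference schedule. Then*

$$g(A)=\sum_{j\in A}\int_{I_j}2t\,dt+Q(A)\ \ge\ \sum_hL_h^2+Q(A)\ \ge\ \frac{P(A)^2}{m}+Q(A).$$

*Moreover, $w^{TO}\le mZ^*$.*

**Proof.** The equality follows from $\int_{I_j}2t\,dt=2p_jC_j-p_j^2$. The jobs of $A$ on machine $h$ occupy a subset of $[0,\infty)$ of measure $L_h$, and the integral of $2t$ over such a set is at least $L_h^2$. The second inequality is Cauchy–Schwarz. Finally, with an optimal reference schedule, (3) gives

$$2w^{TO}\le\sum_k\delta_kP(V_k)^2\le m\sum_k\delta_k\,g(V_k)=2mZ^*.\qquad\blacksquare$$

We will use another description of $\kappa_m$. For $1\le r\le m$, $\alpha=r/m$ and $\eta>0$, clearing denominators shows that

$$\frac{r}{2\eta+r/m}+\frac{m-r}{1+\eta}\le m\iff\alpha(1-\alpha)\le2\eta(\eta+\alpha)\iff\eta\ge\frac{\sqrt{r(2m-r)}-r}{2m}, \tag{4}$$

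and that the three cases of equality coincide. Thus $\kappa_m-1$ is the least $\eta$ for which these inequalities hold for every $r$.

**Theorem 1** *For every $m\ge2$, $\ \liminf_{q\to\infty}\Pi(m,q)\ge\kappa_m$.*

**Proof.** We use the instances that are worst for list scheduling [9, 10]. Let $r$ attain the maximum in (1), so that $r<m$. Put $\alpha=r/m$, $\eta=\kappa_m-1$ and $H=1/(2\eta)$. Take $r$ long jobs with $p_j=w_j=H$ and $mq-r$ short jobs with $p_j=w_j=1/q$. All ratios are one, so $2Z(\tau)=f^\tau(V)$.

Under capacity $q$, each machine has exactly $q$ jobs, and hence at least $q-r$ short ones. Therefore, as $q\to\infty$,

$$2Z_q^*\ge m+2rH+2rH^2-O(1/q).$$

Without the constraint, we may give each long job its own machine and spread the short jobs evenly over the others. This gives

$$2Z^*\le2rH^2+\frac{m^2}{m-r}+O(1/q).$$

The quotient of the two right-hand sides tends to $1+\eta$, because equality in (4) gives

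$$1+2\alpha H+2\alpha H^2-(1+\eta)\Big(2\alpha H^2+\frac1{1-\alpha}\Big)=\frac{\alpha}{2\eta}-\frac{\eta+\alpha}{1-\alpha}=0.\qquad\blacksquare$$

**Remark.** The analysis of list scheduling reduces to the case $w_j=p_j$ because one list schedule is good for every prefix $V_k$. This reduction fails for balanced schedules. Take $m=2$ and $(p_1,\dots,p_4)=(10,2,3,10)$. In a balanced assignment, job 1 shares its machine with one job $k\in\{2,3,4\}$. The ratio of $f^\tau(V_k)$ to its unconstrained minimum is then $248/208$, $286/238$ or $638/526$, and each of these exceeds $\kappa_2$. We will therefore bound the prefixes only on average over assignments.

## 3 Two Special Cases

We first define the constant $c_m$. For $\eta\ge0$ and $r=1,\dots,m$, let

$$b_r(\eta)=\min\Big\{1+\eta,\ 2\eta+\frac{2r-1}{m}\Big\}.$$

The sum $\sum_r1/b_r(\eta)$ is continuous and strictly decreasing in $\eta$. It exceeds $m$ at $\eta=0$ and tends to zero. Hence the equation

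$$\sum_{r=1}^m\frac1{b_r(\eta)}=m \tag{5}$$

has a unique positive root $\eta_m$, and we set $c_m=1+\eta_m$. Theorem 2 in Section 5 shows that $\Pi(m)\le c_m$.

If $m\le3$ and $r\ge2$, then $(2r-1)/m\ge1$, and so $b_r(\eta)=1+\eta$. Also $b_1(\eta)=2\eta+1/m$ when $\eta\le1/2$. In this range (5) becomes

$$\frac1{2\eta+1/m}+\frac{m-1}{1+\eta}=m.$$

By (4) with $r=1$, its root is $\eta_m=(\sqrt{2m-1}-1)/(2m)<1/2$. Hence $c_m\le\kappa_m$ for $m\le3$. Together with Theorem 1, this gives $\Pi(m)=c_m=\kappa_m$ in both cases.

**Corollary 1** *On two machines, $Z_q^*\le\frac{3+\sqrt3}{4}Z^*$ for every $q\ge n/2$. No smaller constant is valid for all instances.*

**Corollary 2** *On three machines, $Z_q^*\le\frac{5+\sqrt5}{6}Z^*$ for every $q\ge n/3$. No smaller constant is valid for all instances.*

Since $(3+\sqrt3)/4>1.1626$, the guarantee of [19] cannot be obtained by comparing a schedule only with the unconstrained optimum.

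## 4 A Balancing Algorithm

Now let $m$ be arbitrary, and let any reference schedule be given. We measure the overlap of two jobs in time by

$$y_{ij}=\frac{|I_i\cap I_j|}{|I_i\cup I_j|},$$

where $|\cdot|$ denotes total length. In particular, $y_{jj}=1$.

**Algorithm B**

**1. Grouping.** Let $U=V$. While $U$ is not empty, choose a time $t\in\bigcup_{j\in U}I_j$ at which

$$\Delta_U(t)=\sum_{i<j,\ i,j\in U}w_{ij}\Big(\mathbf 1[t\in I_i\cap I_j]-y_{ij}\,\mathbf 1[t\in I_i\cup I_j]\Big)$$

is nonnegative. Make $G=\{j\in U:t\in I_j\}$ a group, and delete it from $U$.

**2. Rounding.** For each group $G$ and machine $h$, set $x_{Gh}=|G|/m$. For distinct groups $G$ and $G'$, let $\bar w_{GG'}$ be the average of $w_{ij}$ over $i\in G$ and $j\in G'$. Define

$$W(x)=\sum_h\sum_{\{G,G'\}}\bar w_{GG'}\,x_{Gh}\,x_{G'h}.$$

Regard the fractional entries of $x$ as the edges of a bipartite graph on groups and machines. While this graph has an edge, take a simple cycle, or a maximal path if there is no cycle. Add $+\theta$ and $-\theta$ alternately to its entries. The values of $\theta$ that keep all entries in $[0,1]$ form an interval; move to an endpoint of this interval with the smaller value of $W$.

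**3. Matching.** Treat the groups one at a time. Assign the jobs of $G$ to the machines with $x_{Gh}=1$ by a minimum cost perfect matching. The cost of placing $j$ on $h$ is

$$\sum_{i\text{ already on }h}w_{ij}\ +\sum_{G'\ne G\text{ not yet treated}}\frac{x_{G'h}}{|G'|}\sum_{i\in G'}w_{ij}.$$

Output the resulting assignment $\tau$, with each machine sequenced by Smith's rule. $\blacksquare$

**Lemma 2** *Step 1 can be carried out in polynomial time. Every group has at most $m$ jobs, and*

$$\sum_{i<j\text{ in the same group}}w_{ij}\ \ge\ \sum_{i<j}w_{ij}\,y_{ij}.$$

**Proof.** By the definition of $y_{ij}$, the integral of $\Delta_U$ over $\bigcup_{j\in U}I_j$ is zero, so a suitable $t$ exists. The function $\Delta_U$ is constant on each half-open interval between consecutive endpoints of the $I_j$. It is therefore enough to examine these endpoints.

Each group is nonempty. Its jobs run at a common time in the reference schedule, so there are at most $m$ of them.

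Now add the values $\Delta_U(t)\ge0$ over all iterations. A pair $\{i,j\}$ contributes only in the first iteration that deletes at least one of its jobs. It contributes $w_{ij}(1-y_{ij})$ if both are deleted then, and $-w_{ij}y_{ij}$ otherwise. This proves the inequality. $\blacksquare$

**Lemma 3** *Steps 2 and 3 take polynomial time, the assignment $\tau$ is balanced, and*

$$Z(\tau)\le\sum_jw_jp_j+\frac1m\sum_{i<j}w_{ij}(1-y_{ij}).$$

**Proof.** We claim that throughout Step 2,

$$\sum_hx_{Gh}=|G|\qquad\text{and}\qquad\lfloor n/m\rfloor\le\sum_Gx_{Gh}\le\lceil n/m\rceil.$$

Both statements hold at the start. An iteration changes the sum at a vertex only if that vertex is an end of the chosen path, and such a vertex has exactly one fractional entry. It cannot be a group, since $|G|$ is an integer. If it is a machine, its sum is not an integer, so exactly $\lfloor n/m\rfloor$ of its entries equal one. Its sum therefore stays in the stated range. This proves the claim.

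Each iteration makes another entry integral, and all entries remain multiples of $1/m$. After at most $nm$ iterations, each group $G$ has exactly $|G|$ machines. Thus the matchings of Step 3 exist, and $\tau$ is balanced.

A simple cycle or path has at most two edges at a machine, and if it has two, they carry opposite signs. So the coefficient of $\theta^2$ in each product $x_{Gh}x_{G'h}$ is $0$ or $-1$. Hence $W$ is concave in $\theta$, and no iteration increases it. By Lemma 2, its initial value is

$$\frac1m\sum_{i<j\text{ in different groups}}w_{ij}\ \le\ \frac1m\sum_{i<j}w_{ij}(1-y_{ij}).$$

For the final $x$, suppose that each group is matched to its machines independently and uniformly at random. The expected value of the last sum in (2) is then $W(x)$. Step 3 fixes the matchings one by one, each time minimizing the conditional expectation. So the last sum in (2) is at most $W(x)$ for the output $\tau$. $\blacksquare$

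## 5 Analysis of the Balancing Algorithm

To compare the bound of Lemma 3 with the reference schedule, we define

$$\beta(A)=2Q(A)+\frac1m\sum_{i,j\in A}p_ip_j(1-y_{ij}),$$

where the sum is over ordered pairs. Decomposing as in (3), we can write the bound of Lemma 3 as

$$2Z(\tau)\le\sum_k\delta_k\,\beta(V_k). \tag{6}$$

We write $z_+$ for $\max\{z,0\}$.

**Lemma 4** *For every reference schedule and every nonempty $A\subset V$, we have $\beta(A)\le c_m\,g(A)$.*

**Proof.** Both sides are homogeneous of degree two in the unit of time, so we may assume that $P(A)=m$. Write $\eta=\eta_m$, $c=c_m$ and $b_r=b_r(\eta)$. For $s,t\ge0$, let

$$N(s,t)=\#\{j\in A:\ s\in I_j\text{ and }t\in I_j\},\qquad N(t)=N(t,t).$$

These are integers with $0\le N(s,t)\le N(t)\le m$. Counting job by job, we find

$$\int N(t)\,dt=m,\qquad\iint N(s,t)\,ds\,dt=Q(A),\qquad\iint N(s,t)^2\,ds\,dt=\sum_{i,j\in A}|I_i\cap I_j|^2.$$

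If $a=|I_i\cap I_j|$, then $p_ip_j-a\,|I_i\cup I_j|=(p_i-a)(p_j-a)\ge0$. Hence $p_ip_jy_{ij}\ge a^2$, and so

$$\beta(A)\le2Q(A)+m-\frac1m\iint N(s,t)^2\,ds\,dt.$$

By Lemma 1, $g(A)=2\int tN(t)\,dt+Q(A)$. Since $2-c=1-\eta$, we obtain

$$\beta(A)-c\,g(A)\le m-2c\int tN(t)\,dt+\iint\Big((1-\eta)N(s,t)-\frac{N(s,t)^2}{m}\Big)ds\,dt. \tag{7}$$

Using $N^2=\sum_{r=1}^N(2r-1)$, we bound the last integrand by

$$\sum_{r=1}^{N(s,t)}\Big(1-\eta-\frac{2r-1}m\Big)\ \le\ \sum_{r=1}^{N(t)}\Big(1-\eta-\frac{2r-1}m\Big)_+=\ \sum_{r=1}^{N(t)}(c-b_r).$$

By symmetry, the double integral in (7) is twice the integral over $0\le s\le t$. It is therefore at most $2\int t\sum_{r\le N(t)}(c-b_r)\,dt$. We also replace the first term $m$ on the right of (7) by $2\int N(t)\,dt-m$. Then

$$
\begin{aligned}
\beta(A)-c\,g(A)&\le-m+2\int_0^\infty\sum_{r=1}^{N(t)}(1-b_rt)\,dt\\
&\le-m+\sum_{r=1}^m2\int_0^\infty(1-b_rt)_+\,dt\\
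&=-m+\sum_{r=1}^m\frac1{b_r}.
\end{aligned}
$$

The last expression is zero by (5). $\blacksquare$

**Theorem 2** *Given any schedule on $m$ identical machines, Algorithm B finds in polynomial time a balanced schedule whose cost is at most $c_m$ times as large. Consequently,*

$$\Pi(m)\le c_m\le\frac{2e}{2e-1}<1.2254.$$

**Proof.** By (6), Lemma 4 and (3), we have $Z(\tau)\le c_m\sum_jw_jC_j$. A balanced schedule respects every integer capacity $q\ge n/m$, so an optimal reference schedule gives $Z_q^*\le c_mZ^*$. The bound on $c_m$ is Lemma 8 in the Appendix. $\blacksquare$

For fixed $\epsilon>0$, the scheme of Skutella and Woeginger [14] finds an unconstrained schedule of cost at most $(1+\epsilon)Z^*$ in polynomial time, with $m$ part of the input. Taking such a schedule as the reference, we get

**Corollary 3** *For every fixed $\epsilon>0$, a feasible schedule for $P/q/\sum w_jC_j$ of cost at most $(c_m+\epsilon)Z^*$ can be found in polynomial time, with $m$ and $q$ part of the input.*

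## 6 The General Case

We now show that $\kappa_m$ is the limit of $\Pi(m,q)$ for every $m$. We first construct an assignment of cost close to $\kappa_mZ^*$ in which the numbers of jobs on the machines differ by a bounded amount. We then remove this difference. Throughout the section, the reference schedule is an optimal one.

Call $Y\in R^m$ *nearly level for $A$* if $\sum_hY_h\le P(A)$ and $Y_h=\ell+v_h$, where $\ell\ge0$, $v_h\ge0$, and the positive $v_h$ are bounded by the processing times of distinct jobs of $A$. The load vector of a list schedule of jobs from $A$ has this property: take $\ell$ to be the least load, and bound $v_h$ by the last job on machine $h$.

The next lemma is a form of the bound in [9, 10], and we prove the version that we need. A related lower bound on the squared loads is used in [17].

**Lemma 5** *If $Y$ is nearly level for a nonempty set $A$, then*

$$\|Y\|^2\le\frac{P(A)^2}m+Q(A)\qquad\text{and}\qquad\|Y\|^2+Q(A)\le\kappa_m\,g(A).$$

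**Proof.** Increasing $\ell$ and scaling, we may assume that $\sum_hY_h=P(A)=m$. Then

$$\|Y\|^2=m+\sum_hv_h^2-\frac1m\Big(\sum_hv_h\Big)^2\qquad\text{and}\qquad\sum_hv_h^2\le Q(A),$$

which gives the first inequality.

Put $c=\kappa_m$ and $\eta=c-1$, and let $L_h$ be the loads of $A$ in the reference schedule. The function $(z-1/c)_+^2$ is nondecreasing and superadditive for $z\ge0$. Hence

$$c\sum_hL_h^2=2m-\frac mc+c\sum_h\Big(L_h-\frac1c\Big)^2\ \ge\ 2m-\frac mc+c\sum_h\Big(v_h-\frac1c\Big)_+^2.$$

Combining these relations with Lemma 1, we get

$$\|Y\|^2+Q(A)-c\,g(A)\le\Phi(v)-m+\frac mc,$$

where

$$\Phi(v)=\sum_h\Big((1-\eta)v_h^2-c\Big(v_h-\frac1c\Big)_+^2\Big)-\frac1m\Big(\sum_hv_h\Big)^2. \tag{8}$$

Lemma 9 in the Appendix shows that $\Phi(v)\le m-m/c$. $\blacksquare$

The *spread* of an assignment is the largest difference between the numbers of jobs on two machines. To *deal* a set of jobs means to order it uniformly at random and assign it cyclically, starting at an independent uniformly random machine. Dealing has spread at most one and sends each job to a uniformly random machine. If the set has $a\ge2$ jobs, two given jobs meet with probability at most $(\lceil a/m\rceil-1)/(a-1)\le1/m$.

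**Lemma 6** *For every real $D\ge2$, there is an assignment with spread at most $3D^2$ and cost at most $(\kappa_m+5/D)Z^*$.*

**Proof.** Let $F_k=P(V_k)^2/m+Q(V_k)$ and $R_k=\sqrt{F_k/m}$. The sequence $R_k$ is increasing, and $P(V_k)\le mR_k$. By Lemma 1, $F_k\le g(V_k)$. Call job $j$ *small* if $p_j\le R_j/D$, and *large* otherwise.

We use the standard device of a randomly shifted geometric partition. Choose $\xi$ uniformly from $[0,1)$, and put $T_b=e^{D(b+\xi)}$ for all integers $b$. Block $b$ consists of the large jobs $j$ with $T_b\le R_j<T_{b+1}$.

The assignment $\tau$ is built in three steps. First, list schedule each block separately, in index order, on $m$ empty machines. Next, superimpose these assignments one at a time, pairing machines so that the accumulated job counts and the job counts of the new block are oppositely ordered. Finally, deal the small jobs, independently of $\xi$.

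*The spread.* In its list schedule, a job $j$ of block $b$ starts at a time $s_j\le P(V_j)/m\le R_j<e^DT_b$. Since $j$ is large, $p_j>s_j/D$ and $p_j>T_b/D$. So if a machine receives $a\ge2$ jobs of the block, the last of them starts no earlier than $(T_b/D)(1+1/D)^{a-2}$. It follows that

$$a\le2+\frac{D+\ln D}{\ln(1+1/D)}\le2+(D+\ln D)(D+1)\le2+\frac94D^2.$$

The spread of the sum of two oppositely ordered count vectors is at most the larger of their spreads. The small jobs add at most one. Thus $\tau$ has spread at most $3+\frac94D^2\le3D^2$.

*The cost.* Fix $k$ and, for the moment, $\xi$. Let $b$ satisfy $T_b\le R_k<T_{b+1}$. Let $X$ be the load vector of all blocks before $b$. Let $Y$ be the load vector of the jobs of $V_k$ in block $b$, plus the expected load vector of the set $S$ of small jobs of $V_k$. The latter vector has equal entries, so $Y$ is nearly level for $V_k$.

By the properties of dealing, $\mathrm E\|L^\tau(S)\|^2\le P(S)^2/m+Q(S)$. Also $Q(S)\le P(V_k)R_k/D\le F_k/D$. Therefore

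$$\mathrm E\big[\,\|L^\tau(V_k)\|^2\ \big|\ \xi\,\big]\le\|X+Y\|^2+\frac{F_k}D.$$

Both parts of Lemma 5 now give

$$\mathrm E\big[f^\tau(V_k)\mid\xi\big]\le\kappa_m\,g(V_k)+2\sqrt{F_k}\,\|X\|+\|X\|^2+\frac{F_k}D. \tag{9}$$

If $j$ is the last job of a block $b'<b$, then the load vector of that block is nearly level for $V_j$. Its norm is at most $\sqrt{F_j}\le\sqrt m\,T_{b'+1}$ by Lemma 5. Write $T_b=R_ke^{-Du}$, where $u$ is uniform on $[0,1)$ when $\xi$ is random. Summing over $b'$, we obtain

$$\|X\|\le\frac{\sqrt m\,T_b}{1-e^{-D}}=\sqrt{F_k}\,\frac{e^{-Du}}{1-e^{-D}}.$$

Hence $\|X\|\le2\sqrt{F_k}$ and $\mathrm E\|X\|\le\sqrt{F_k}/D$. By (9),

$$\mathrm E f^\tau(V_k)\le\kappa_m\,g(V_k)+\frac{5F_k}D\le\Big(\kappa_m+\frac5D\Big)g(V_k).$$

It follows from (3) that $\mathrm E Z(\tau)\le(\kappa_m+5/D)Z^*$, so some outcome has the required cost. $\blacksquare$

**Lemma 7** *If $\tau$ has spread at most $d$ and $q\ge n/m$, then $Z_q^*\le Z(\tau)+\frac{2d}{q}Z^*$.*

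**Proof.** Let $a$ and $a'$ be the least and the greatest number of jobs on a machine. If $a'\le q$, there is nothing to prove. Otherwise, keep a uniformly random set of $a$ jobs on each machine, release the others, and deal the released jobs. The result is balanced, and hence feasible.

A job is released with probability at most $1-a/a'\le d/q$. Two jobs that were on different machines can meet only if at least one is released, and they then meet with probability at most $1/m$. By (2) and Lemma 1, the expected increase in cost is at most $\frac{2d}{qm}w^{TO}\le\frac{2d}qZ^*$. $\blacksquare$

**Theorem 3** *For all $m\ge2$ and $q\ge1$,*

$$\Pi(m,q)\le\min\{c_m,\ \kappa_m+11q^{-1/3}\}.$$

*In particular, $\lim_{q\to\infty}\Pi(m,q)=\kappa_m$ for every $m\ge2$.*

**Proof.** The bound $c_m$ is Theorem 2, and it implies the other bound when $q<8$. For $q\ge8$, Lemmas 6 and 7 with $D=q^{1/3}$ give

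$$\Pi(m,q)\le\kappa_m+\frac5D+\frac{6D^2}q=\kappa_m+11q^{-1/3}.$$

The limit now follows from Theorem 1. $\blacksquare$

**Remark.** We leave open whether $\Pi(m)=\kappa_m$ for $m\ge4$. To four decimals, $(\kappa_4,c_4)=(1.2057,\,1.2100)$ and $(\kappa_5,c_5)=(1.2000,\,1.2181)$. The gap arises because (5) contains the numbers $2\eta+\frac1m,\dots,2\eta+\frac{2r-1}m$, where (4) contains $r$ copies of their average.

The bound $\kappa_m$ does hold for every feasible $q$ when $p_1\ge\dots\ge p_n$ in the numbering of Section 2, and in particular when $w_j=p_j$. In that case, assigning the jobs cyclically in index order makes the load vector of every $V_k$ nearly level, and Lemma 5 applies.

## 7 Appendix

**Lemma 8** *For $m\ge2$ we have $c_m\le2e/(2e-1)$. For $m\ge3$ we have $\kappa_m\ge6/5$.*

**Proof.** Let $\eta=1/(2e-1)$ and

$$\psi(z)=\max\Big\{\frac1{1+\eta},\ \frac1{2\eta+2z}\Big\}.$$

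This function is convex on $[0,1]$, and its two branches meet at $z=(1-\eta)/2$. A midpoint sum of a convex function is at most its integral, so

$$\frac1m\sum_{r=1}^m\frac1{b_r(\eta)}=\frac1m\sum_{r=1}^m\psi\Big(\frac{r-1/2}m\Big)\le\int_0^1\psi(z)\,dz=\frac12\ln\frac{1+\eta}{2\eta}+\frac12=1.$$

The left side of (5) is decreasing, and hence $\eta_m\le\eta$.

For the second statement, observe that $\alpha(1-\alpha)\ge\frac25(\frac15+\alpha)$ when $\frac15\le\alpha\le\frac25$. For every $m\ge3$ this interval contains some $r/m$. By (4), the corresponding term in (1) is at least $1/5$. $\blacksquare$

**Lemma 9** *Let $c=\kappa_m$ and $\eta=c-1$. The function $\Phi$ in (8) satisfies $\Phi(v)\le m-m/c$ for all $v\ge0$.*

**Proof.** For $v_h\ge1/c$, the $h$-th summand in (8) equals $2v_h-2\eta v_h^2-1/c$. Thus $\Phi$ tends to $-\infty$ as $\|v\|\to\infty$ in the nonnegative orthant, and it attains a maximum there.

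Equality in (4) for the maximizing $r$ gives $2\eta^2\le1/4$, so $1-\eta>1/2\ge1/m$. Hence $\Phi$ is strictly convex in each coordinate on $[0,1/c]$. At a maximum, therefore, every coordinate is either zero or at least $1/c$.

If all coordinates are zero, the claim is clear. Otherwise, let $r$ be the number of positive coordinates and $T$ their sum. Since $\sum_hv_h^2\ge T^2/r$,

$$\Phi(v)\le2T-\Big(\frac{2\eta}r+\frac1m\Big)T^2-\frac rc\le\frac r{2\eta+r/m}-\frac rc\le m-\frac mc,$$

where the last step is (4). $\blacksquare$
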